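# The exact length of honest intervals beyond the square-root sparsity barrier in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference for one coefficient in a linear model with Gaussian errors, when at most $s$ of $d\ge n$ controls enter the outcome and treatment regressions and $s$ is given. Conditional Bayesian posteriors and debiased estimators reproduce the classical interval when $s\log d=o(\sqrt n)$. Beyond this barrier only the order of the optimal length has been known. We determine the length itself, for equal-tailed intervals with $s\log d=o(n)$, in two settings.

We first construct an envelope of conditional posteriors that is valid in finite samples for every matrix of controls. It adds at most $(1+o(1))s\log(d/s)/\sqrt n$ standard errors to each side of the classical interval. When $s=d^{o(1)}$, no honest interval is asymptotically shorter, even for independent Gaussian controls. When $s=d^{1-\beta}$ with $1/2<\beta<1$ and the controls are Gaussian and weakly correlated, the optimal addition is $\kappa(\beta)s\log(d/s^2)/\sqrt n$ standard errors. The function $\kappa$ is determined by an obstacle problem in the complex plane and rises from $2/\pi$ to $1$.

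**MSC2020 subject classifications:** Primary 62J05; secondary 62C20, 62F25.

**Keywords and phrases:** Conditional Bayesian posterior, exact minimax theory, high dimensional linear model, obstacle problem, sparsity.

## 1. Introduction

### 1.1. Problem setting

We observe an outcome $Y\in\mathbb R^n$, a treatment $X\in\mathbb R^n$ and an $n\times d$ matrix $Z$ of controls, with

$$Y=X\vartheta+Z\eta+\varepsilon,\qquad X=Z\gamma+\omega. \tag{1.1}$$

Given $Z$, the errors $\varepsilon\sim N(0,\sigma^2I_n)$ and $\omega\sim N(0,\sigma_1^2I_n)$ are independent. The target is $\vartheta$, and all other parameters are unknown. Put $\lambda=\sigma/\sigma_1$, and let $z$ be the upper $\alpha/2$ quantile of $N(0,1)$. If $\gamma$ and $\eta$ were known, the standard error would be asymptotically $\lambda/\sqrt n$, and the classical interval would have half-length $\lambda z/\sqrt n$.

Suppose that at most $s$ controls have a nonzero coefficient in either equation. We ask exactly how much longer a valid interval must be.

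### 1.2. Existing approaches

Wu, Narisetty and Yang (2023) draw the nuisance coefficients from two working posteriors and then regress residuals on residuals. They show that this conditional Bayesian posterior reproduces the classical interval when $s\log d=o(\sqrt n)$, without a beta-min condition. The same sparsity range is covered by the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), by double selection (Belloni, Chernozhukov and Hansen, 2014), and by the Bayesian methods of Yang (2019) and Castillo et al. (2024).

The restriction on $s$ cannot be removed. For $s$ polynomially smaller than $\sqrt d$ and a well-conditioned design, the optimal length has order $n^{-1/2}+s\log d/n$ (Ren et al., 2015; Cai and Guo, 2017). Javanmard and Montanari (2018), Bradic, Fan and Zhu (2022) and Xie and Huang (2026) refine and extend this theory. Non-Gaussian treatment noise can move the barrier (Mackey, Syrgkanis and Zadik, 2018), but we keep the Gaussian model.

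These results concern rates. They do not say by how much to widen an interval when $s\log d/\sqrt n$ is not negligible. Such bias-aware calculations are available under convex restrictions on the coefficients (Armstrong, Kolesár and Kwon, 2020), but sparsity is not a convex restriction.

### 1.3. The cost of a weak confounder

A control with coefficients of order $\sqrt{\log d/n}$ in both equations moves the estimate by an amount of order $\log d/n$. The optimal length therefore depends on how strong $s$ such controls can be while their total contribution remains impossible to estimate.

Two thresholds suggest themselves. One is the level at which sparse signals become collectively detectable (Ingster, 1997; Donoho and Jin, 2004). The other is the level at which they can be estimated individually (Donoho et al., 1992). These agree when $s=d^{o(1)}$. When $s$ is a power of $d$ they differ, and we show that neither gives the answer.

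### 1.4. Our contributions

Theorem 1 gives a finite-sample interval for every matrix $Z$. It uses no eigenvalue, incoherence or distributional condition on the controls, and it has no unspecified constants.

Theorem 2 shows that, for $d\ge n$, $s=d^{o(1)}$ and $s\log d=o(n)$, the optimal half-length is

$$\lambda\Big(\frac z{\sqrt n}+\frac{s\log d}{n}\Big)(1+o(1)).$$

Thus each possible confounder costs exactly $\log d/\sqrt n$ standard errors, and the worst design is no harder than an independent Gaussian one. If instead $s\log d/n\to\ell\in(0,\infty)$, the smallest detectable value of $|\vartheta|/\lambda$ is $\sinh2\ell$.

Theorem 3 treats $s=d^{1-\beta+o(1)}$, $1/2<\beta<1$, for weakly correlated Gaussian controls. Here $\log d$ is replaced by $\kappa(\beta)\log(d/s^2)$. This range contains the barrier $s\log d\asymp\sqrt n$ for every polynomial dimension $d=n^k$ with $k>1$.

To our knowledge these are the first exact minimax results for this problem at or beyond the barrier. Section 2 states them, Section 3 proves them, and Section 4 lists what remains open.

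## 2. Methodology and results

### 2.1. Methodology

**Assumption 1.** *Model (1.1) holds, and $|\operatorname{supp}\gamma\cup\operatorname{supp}\eta|\le s$ for a given integer $1\le s\le d$.*

The true residuals define the parabola

$$G(t)=\|\varepsilon+(\vartheta-t)\omega\|^2=A_G\{(t-\vartheta_G)^2+\lambda_G^2\},$$

where $A_G=\|\omega\|^2$ and $\vartheta_G=\vartheta+\omega^T\varepsilon/\|\omega\|^2$. We write $A_H>0$, $\vartheta_H$ and $\lambda_H>0$ for the corresponding coefficients of any strictly positive parabola $H$.

If the residuals were observed, the residual-on-residual regression with the usual flat priors would give a Student posterior with density proportional to $G(t)^{-n/2}$. Wu, Narisetty and Yang (2023) average a posterior of this kind over draws of the residuals. We instead take an envelope over all parabolas that the data leave plausible.

Fix $0<\delta<\alpha/2<1/2$ and assume $2s\le n-2$. Define

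$$Q(t)=\min_{\|b\|_0\le s}\|Y-tX-Zb\|^2,\qquad 
\Lambda=\frac{\Big(\sqrt{\log\{\binom ds/\delta\}}+\sqrt{2s}\Big)^2}{n-2s-1}.$$

Let $\mathcal G$ be the set of parabolas $H$ with $Q\le H\le e^{2\Lambda}Q$ on $\mathbb R$. Let $q$ be the upper $(\alpha/2-\delta)$ quantile of $t_{n-1}/\sqrt{n-1}$. Our interval has endpoints

$$\hat\vartheta_-=\inf_{H\in\mathcal G}(\vartheta_H-q\lambda_H),\qquad 
\hat\vartheta_+=\sup_{H\in\mathcal G}(\vartheta_H+q\lambda_H). \tag{2.1}$$

It is the whole line if $\mathcal G$ is empty.

The method reads $\vartheta$ from the two sides of the profile $Q$, not from its minimum. Selection lowers the residual sum of squares on both sides, so the two errors have the same sign and cannot add.

### 2.2. Theoretical results

**Theorem 1** (Every design). *Under Assumption 1, for every matrix $Z$,*

$$P(\vartheta<\hat\vartheta_-)\le\alpha/2,\qquad P(\vartheta>\hat\vartheta_+)\le\alpha/2 .$$

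*With probability at least $1-\delta$,*

$$\hat\vartheta_+-\hat\vartheta_-\le 2e^{2\Lambda}\lambda_G\,(q+\sinh\Lambda).$$

*If $d\ge n$, $s\log d=o(n)$ and $\delta=1/n$, this bound is at most $(2+o_P(1))\lambda\{z/\sqrt n+s\log(d/s)/n\}$, uniformly over designs and parameters.*

From now on $n\to\infty$, $d\ge n$, $\delta=1/n$ and $\alpha$ is fixed. Let $\mathcal P_n$ be a class of laws satisfying Assumption 1. An interval is *honest* if each of its two one-sided error probabilities is at most $\alpha/2+o(1)$, uniformly over $\mathcal P_n$.

We call $r_n$ the *minimax half-length* if, for every $\epsilon>0$:

1. some honest interval has $\sup_{\mathcal P_n}P\{\text{length}>2(1+\epsilon)\lambda r_n\}\to0$;
2. every honest interval has $\liminf_n\sup_{\mathcal P_n}P\{\text{length}>2(1-\epsilon)\lambda r_n\}>0$.

The classes below restrict only the law of $Z$. They contain all parameter values allowed by Assumption 1.

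**Theorem 2** (Exact optimality). *Let $\log s=o(\log d)$. Let the law of $Z$ range over any class that contains the law with independent $N(0,1)$ entries.*

*(a) If $s\log d=o(n)$, the minimax half-length is $z/\sqrt n+s\log d/n$, and (2.1) attains it.*

*(b) Suppose $s\log d/n\to\ell\in(0,\infty)$, and consider testing $\vartheta=0$ against $|\vartheta|/\lambda\ge r>0$. If $r>\sinh2\ell$, the level $\alpha$ test based on (2.1) has power tending to one uniformly. If $r<\sinh 2\ell$, the two worst-case error probabilities of every test sum to at least $1-o(1)$.*

The next result requires a constant. For $a>0$ and $c\ge0$, let $\mathcal U(a,c)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that, for all real $x$ and $y$,

$$u(x+iy)\le x^2+y^2-a,\qquad u(x+iy)\le y^2+c,\qquad u(x)\le0. \tag{2.2}$$

Let $U$ be their pointwise supremum, and define

$$R(a,c)=\sup\{x\in\mathbb R:U(x)<0\},\qquad 
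\kappa(\beta)=\frac{R(2\beta-1,\,1-\beta)^2}{2(2\beta-1)}.$$

The three constraints in (2.2) will come from the variance of an estimator at irrelevant controls, its variance at relevant controls, and its bias.

**Proposition 1.** *The function $\kappa$ is continuous and nondecreasing on $(1/2,1)$. It tends to $2/\pi$ as $\beta\downarrow1/2$ and to $1$ as $\beta\uparrow1$. Moreover, $4a/\pi\le R(a,c)^2\le2a$, and $R(a,c)\ge\sqrt{2(a+c)}-\sqrt c$ when $c<a$.*

**Assumption 2.** *The rows of $Z$ are independent $N(0,\Sigma)$, with $\Sigma$ unknown and*

$$\|\Sigma-I\|_{\rm op}\le\varrho_n,\qquad \sum_j(\Sigma_{jj}-1)^2\le\varrho_n^2 .$$

*Here $\varrho_n\to0$ is a given sequence with $s\log d/n=o(\varrho_n)$.*

**Theorem 3** (Polynomial dimension). *Let $s=d^{1-\beta+o(1)}$ with $1/2<\beta<1$, and let $s\log d=o(n)$. Over the laws satisfying Assumptions 1 and 2, the minimax half-length is*

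$$\frac z{\sqrt n}+\kappa(\beta)\,\frac{s\log(d/s^2)}n .$$

### 2.3. Comparison with existing results

When $s\log d=o(\sqrt n)$, all three theorems return the classical length, as in Wu, Narisetty and Yang (2023). When $s\log d/\sqrt n\to B$ in Theorem 2, that length must be multiplied by exactly $1+B/z$. Verzelen (2012) found that minimax rates deteriorate sharply once $s\log d$ reaches $n$. Theorem 2(b) gives an exact boundary for one coefficient in that regime.

In Theorem 3 the critical squared signal strength is $R^2\log d$, where $R=R(2\beta-1,1-\beta)$. The detection boundary corresponds to $2\beta-1$ for $\beta\le3/4$ and to $2(1-\sqrt{1-\beta})^2$ for larger $\beta$. The estimation threshold corresponds to $2\beta$. By Proposition 1, $R^2$ lies strictly between the two for every $\beta\in(1/2,1)$. A vanishing fraction of additional signals can therefore mask confounders that would be detectable on their own.

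Several tools in the proofs are borrowed.

- Lemma 2 combines soft covering (Wyner, 1975) with the sequential structure of sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).
- Lemma 4 uses the duality between approximation and indistinguishable priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Polyanskiy and Wu (2019) pair this duality with complex analysis.
- The Gaussian alternatives in Section 3.4 are of the kind used by Ren et al. (2015) and Cai and Guo (2017).
- Section 3.5 reduces the problem to estimating a sparse quadratic functional, whose rate was found by Collier, Comminges and Tsybakov (2017).

## 3. Technical proofs

### 3.1. Proof for Theorem 1

Let $S^*$ be a set of size $s$ containing both supports, and put $E=(\omega,\varepsilon)$. For each $S$ of size $s$, choose a $2s$-dimensional subspace containing the columns of $Z$ in $S\cup S^*$. Let $P_S$ project onto its orthogonal complement.

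Wilks' statistic $W_S=\det(E^TP_SE)/\det(E^TE)$ satisfies $W_S^{1/2}\sim\mathrm{Beta}(n-2s-1,2s)$ (Anderson, 2003, Section 8.4). Hence $-\frac12\log W_S$ is a sum of independent exponential variables with rates $n-2s-1,\dots,n-2$. It is stochastically at most $\chi^2_{4s}/\{2(n-2s-1)\}$.

We use the bound $P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$ (Laurent and Massart, 2000) and a union bound. With probability at least $1-\delta$, they give $W_S\ge e^{-2\Lambda}$ for all $S$. Since $W_S$ is a product of two generalized eigenvalues in $[0,1]$,

$$\|P_SEu\|^2\ge e^{-2\Lambda}\|Eu\|^2\quad\text{for all }S\text{ and all }u\in\mathbb R^2. \tag{3.1}$$

Now $Y-tX=Z\{\eta+(\vartheta-t)\gamma\}+\varepsilon+(\vartheta-t)\omega$. On the event (3.1) we therefore have $e^{-2\Lambda}G\le Q\le G$, which means $G\in\mathcal G$. The coverage claims follow because $\sqrt{n-1}(\vartheta_G-\vartheta)/\lambda_G\sim t_{n-1}$.

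For the length, take $H,H'\in\mathcal G$ and regard them as quadratic forms in $(t,1)$. Their generalized eigenvalues $\mu_1,\mu_2$ lie in $[e^{-2\Lambda},e^{2\Lambda}]$. Computing a trace and a determinant gives

$$1+\frac{(\vartheta_H-\vartheta_{H'})^2+(\lambda_H-\lambda_{H'})^2}{2\lambda_H\lambda_{H'}}
=\frac{\mu_1+\mu_2}{2\sqrt{\mu_1\mu_2}}\le\cosh2\Lambda. \tag{3.2}$$

Thus $|\vartheta_H-\vartheta_{H'}|\le2\sqrt{\lambda_H\lambda_{H'}}\sinh\Lambda$. Taking $H'=G$ in (3.2) and completing the square also gives

$$|\vartheta_H-\vartheta_G|\le\lambda_G\sinh2\Lambda,\qquad e^{-2\Lambda}\le\lambda_H/\lambda_G\le e^{2\Lambda}. \tag{3.3}$$

This proves the length bound.

Finally, the law of $\lambda_G/\lambda$ depends only on $n$ and concentrates at one. Under the stated asymptotics, $\sqrt n\,q\to z$ and $\Lambda\le(1+o(1))s\log(d/s)/n+o(n^{-1/2})$. ∎

### 3.2. Proof for Theorem 2

The first lemma serves both lower bounds. For fixed $\tau\in\mathbb R$, put $\vartheta_\tau=\tau/\sqrt n$. Let $\bar P_\tau$ be a law under which $X$ and $Y-\vartheta_\tau X$ are independent $N(0,I_n)$ vectors. We require that the law of $Z$ given $(X,Y)$ does not depend on $\tau$.

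**Lemma 1.** *Let $b_n\ge0$. Suppose that for each $\tau$ and each sign there is a prior on $\mathcal P_n$ with the following properties:*

- *its marginal law for the data is within $o(1)$ of $\bar P_\tau$ in total variation;*
- *with probability tending to one, $\lambda=1+o(1)$ and $\pm(\vartheta-\vartheta_\tau)\ge b_n-o(n^{-1/2})$.*

*Then condition 2 holds with $r_n=z/\sqrt n+b_n$.*

*Proof.* Fix $0<\tau<z$. By honesty, the event that the upper limit is below $\vartheta_\tau+b_n-o(n^{-1/2})$ has $\bar P_\tau$-probability at most $\alpha/2+o(1)$.

The likelihood ratio of $\bar P_\tau$ to $\bar P_0$ is $\exp(\vartheta_\tau X^TY-\vartheta_\tau^2\|X\|^2/2)$. By the Neyman–Pearson lemma, the same event has $\bar P_0$-probability at most $\Phi(\tau-z)+o(1)$. The lower limit is treated in the same way with $-\tau$.

So the length is at least $2(\vartheta_\tau+b_n)-o(n^{-1/2})$ with $\bar P_0$-probability at least $1-2\Phi(\tau-z)-o(1)$, and $1-2\Phi(\tau-z)>0$. Transfer this statement to a prior for $\tau=0$, and choose $\tau$ close to $z$. ∎

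**Lemma 2.** *Let $Z$ have independent $N(0,1)$ entries, and let $\log s=o(\log d)$. Suppose $0<n\ell'\le(1-\epsilon)s\log d$ for a fixed $\epsilon\in(0,1)$. There is a prior on $s$-sparse vectors $b$ with the following property. If $\xi=Zb+e^{-\ell'}\xi_0$ with independent $\xi_0\sim N(0,I_n)$, then the law of $(Z,\xi)$ is within $o(1)$, in total variation, of the law under which $\xi\sim N(0,I_n)$ is independent of $Z$.*

*Proof.* Choose $s$ disjoint blocks of $N=\lfloor d/s\rfloor$ columns. Draw $J_k$ uniformly from block $k$, independently over $k$. Set

$$r^2=1-e^{-2\ell'/s},\qquad \xi_k=rZ_{J_k}+\sqrt{1-r^2}\,\xi_{k-1}.$$

Then $\xi=\xi_s$ has the required form. Let $\Delta$ be the distance from the product law after one step started from the product law. Markov kernels contract total variation, so the final distance is at most $s\Delta$.

For one step the likelihood ratio is $N^{-1}\sum_jD_j$, where $D_j$ is the ratio when column $j$ is used. Under the product law and given $\xi$, the $D_j$ are independent and identically distributed with mean one. Truncating at $M$ and bounding the variance of the truncated part gives, for $0<t<1$,

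$$\Delta\le M^{-t}ED_1^{1+t}+\sqrt{M/N}.$$

When the column is used, $\log D_1=n\ell'/s+(\|\xi_1\|^2-\|\xi_0\|^2)/2$. The quadratic form has eigenvalues $\pm r/2$, each with multiplicity $n$. Hence

$$ED_1^{1+t}=e^{tn\ell'/s}(1-t^2r^2)^{-n/2}\le e^{(t+t^2)n\ell'/s}.$$

Take $M=d^{1-\epsilon/2}$ and $t=\epsilon/4$. Then $s\Delta\le s(d^{-\epsilon^2/16}+\sqrt{2s}\,d^{-\epsilon/4})\to0$. ∎

Now take $\xi$ from Lemma 2 and an independent $\xi'\sim N(0,I_n)$. For a number $\vartheta_0$, set

$$X=\frac{\xi+\xi'}{\sqrt2},\qquad Y=\vartheta_0X\mp\frac{\xi-\xi'}{\sqrt2}.$$

For each $b$ this is model (1.1), and Assumption 1 holds. Given $Z$, the variances of $\xi$ and $\xi'$ are $e^{-2\ell'}$ and $1$. It follows that

$$\vartheta=\vartheta_0\pm\tanh\ell',\qquad \lambda=1/\cosh\ell'. \tag{3.4}$$

For either sign, the mixture is within $o(1)$ of the same law. Under that law $X$, $Y-\vartheta_0X$ and $Z$ are independent and standard normal.

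For (a), apply Lemma 1 with $\vartheta_0=\vartheta_\tau$ and $\ell'=(1-\epsilon)s\log d/n$, and let $\epsilon$ be small. Theorem 1 supplies the upper bound.

For (b), note that $\Lambda\to\ell$. By (3.3), with probability tending to one the interval lies within $\lambda(\sinh2\ell+o(1))$ of $\vartheta$. This gives the claim about power.

For the converse, choose $\ell'<\ell$ with $\sinh2\ell'\ge r$, and take $\vartheta_0=\tanh\ell'$. The two mixtures in (3.4) are asymptotically indistinguishable. One has $\vartheta=0$, and the other has $\vartheta/\lambda=\sinh2\ell'$. ∎

### 3.3. Proof for Proposition 1

Write $\zeta=x+iy$, and define

$$u_a(\zeta)=y^2+\begin{cases}x^2-a,&|x|\le\sqrt{a/2},\\-(\sqrt{2a}-|x|)_+^2,&|x|>\sqrt{a/2}.\end{cases}$$

This function belongs to $\mathcal U(a,0)$ and equals $y^2$ for $|x|\ge\sqrt{2a}$. Together with the first constraint in (2.2), it shows that $a\le R^2\le2a$.

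Rescaling gives $R(ka,kc)=\sqrt k\,R(a,c)$. Also, $R$ is nonincreasing in $c$.

**Lemma 3.** *Let $c>0$. Then $U\in\mathcal U(a,c)$, and $U-y^2$ is Lipschitz. Moreover, $U\le2\sqrt c\,|y|$ for $|y|\le\sqrt c$, and $U\ge y^2$ for $|x|>R$. Finally, for $0<t<1$,*

$$R\big((1-t/2)a,\,(1-t)c\big)\le R(a,c). \tag{3.5}$$

*Proof.* The maximum principle in the strips $0<\pm y<\sqrt c$ gives $u\le2\sqrt c|y|$ there, for each $u\in\mathcal U(a,c)$. So for subharmonic $u$, the constraints (2.2) are equivalent to

$$u-y^2\le\Theta:=\min\{x^2-a,\ c-(\sqrt c-|y|)_+^2\}.$$

The function $\Theta$ is Lipschitz, say with constant $K$. If $u$ is admissible and $w\in\mathbb C$, then so is

$$u(\zeta+w)-(y+\operatorname{Im}w)^2+y^2-K|w|.$$

Hence $V=U-y^2$ is $K$-Lipschitz. Being a continuous supremum of subharmonic functions, $U$ is subharmonic. It is even in $x$ and in $y$.

Fix $y_0>0$. On $\{y>y_0\}$, replace $U$ by the maximum of $U$ and $y^2+V(x+i(2y_0-y))$. The two functions agree on the line $y=y_0$, so the result is subharmonic. It is admissible because $\Theta$ is nondecreasing in $|y|$. Maximality of $U$ now gives $V(x+2iy_0)\ge V(x)$, and $V(x)=0$ for $|x|>R$.

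For (3.5), consider $(1-t)U+t\,u_{R^2/2}$. Since $R^2\ge a$, it belongs to $\mathcal U((1-t/2)a,(1-t)c)$. It vanishes at all real $x$ with $|x|>R$. ∎

We have $\kappa(\beta)=R(1,c/a)^2/2$ with $a=2\beta-1$ and $c=1-\beta$. So $\kappa$ is nondecreasing, and (3.5) with homogeneity shows that it is continuous.

*The limit as $\beta\uparrow1$.* For admissible $u$, the three lines theorem shows that $\sup_y\{u+\operatorname{Re}\zeta^2\}$ is convex in $x$. Put $x_2=\sqrt{2(a+c)}$. By (2.2), this convex function is at most $c$ at $x_2/2$ and at most $c+x_2^2$ at $x_2$. Therefore

$$u(x)\le c-(x_2-x)^2\quad\text{on }[x_2/2,x_2].$$

For $c<a$ this gives $R\ge x_2-\sqrt c$. Hence $\kappa(\beta)\to1$.

*The bound $R^2\ge4a/\pi$.* Put $r^2=4a/\pi$ and $D=\{x>0,\ \operatorname{Re}\zeta^2>r^2/2\}$. On $D\setminus[r,\infty)$, use the principal square root to define

$$u_*(\zeta)=2\operatorname{Re}\int_r^\zeta\sqrt{r^2-w^2}\,dw .$$

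This harmonic function extends by zero to the slit $[r,\infty)$.

On $\partial D$ we have $\sqrt{r^2-\zeta^2}=\bar\zeta$, so $u_*-|\zeta|^2$ has zero gradient there. At $\zeta=r/\sqrt2$ its value is $-\pi r^2/4=-a$. Thus $u_*=|\zeta|^2-a$ on $\partial D$, with matching gradients.

For admissible $u$, the function $u-u_*$ is subharmonic in the slit domain, nonpositive on its boundary, and at most $O(|\zeta|^2)$. For large $C$, the function $C-\operatorname{Re}(r^2-\zeta^2)^{5/4}$ is positive and harmonic there, and it grows like $|\zeta|^{5/2}$. The Phragmén–Lindelöf principle gives $u\le u_*$. Since $u_*<0$ on $(r/\sqrt2,r)$, we obtain $R\ge r$.

*The limit as $\beta\downarrow1/2$.* Extend $u_*$ evenly to $-D$, and by $|\zeta|^2-a$ elsewhere. It is $C^1$ across $\partial D$. On the slit its upward normal derivative is $2\sqrt{x^2-r^2}\ge0$. So it is subharmonic on $\mathbb C$, and it is nonpositive on $\mathbb R$.

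In $D$ we have $|r^2-\zeta^2|\le|\zeta^2|$ and $\operatorname{Re}(r^2-\zeta^2)\le\operatorname{Re}\zeta^2$. Hence $\partial_xu_*=2\operatorname{Re}\sqrt{r^2-\zeta^2}\le2x$. Integrating horizontally from $\partial D$ shows that $u_*\le|\zeta|^2-a$ everywhere.

Fix $\epsilon\in(0,1)$. Take a compactly supported smooth cutoff $0\le\psi\le1$, equal to one on $|\zeta|\le2r$. By letting it vary slowly in $\log|\zeta|$, we make $|\zeta||\nabla\psi|$ and $|\zeta|^2|\Delta\psi|$ as small as we wish. Since $\nabla u_*=O(|\zeta|)$ and $u_*=O(|\zeta|^2)$ at infinity, the function

$$(1-\epsilon)\psi u_*+\epsilon y^2$$

is then subharmonic. It lies in $\mathcal U((1-\epsilon)a,c)$ for all large $c$, and it vanishes at real $x$ with $|x|\ge r$. Therefore $R(1,c)^2\to4/\pi$ as $c\to\infty$. ∎

### 3.4. Proof for Theorem 3: lower bound

From now on $a=2\beta-1$, $c=1-\beta$, $R=R(a,c)$ and $L=\log d$. Thus

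$$s=d^{c+o(1)},\qquad s^2/d=d^{-a+o(1)},\qquad \kappa(\beta)\log(d/s^2)=(1+o(1))R^2L/2 .$$

Let $\phi$ be the standard normal density, and let $E_m$ denote expectation under $N(m,1)$.

**Lemma 4.** *Fix $x_0>0$ with $U(x_0)<0$, and fix $\epsilon\in(0,1)$. There are probability measures $\pi_0,\pi_1$ on $\mathbb R$ such that the total variation distance between $(\pi_0*\phi)^{\otimes d}$ and $(\pi_1*\phi)^{\otimes d}$ tends to zero, and:*

- *if $m\sim\pi_0^{\otimes d}$, then $\|m\|_0=o_P(s)$ and $\|m\|^2=o_P(sL)$;*
- *if $m\sim\pi_1^{\otimes d}$, then $\|m\|_0=(1-\epsilon+o_P(1))s$ and $\|m\|^2=(1-\epsilon+o_P(1))sx_0^2L$.*

*Proof.* Put $m_0=x_0\sqrt L$, $I=[-L^{3/2},L^{3/2}]$ and $\theta=L^{-3}$. Let $\mu$ be uniform on $I$, and define

$$p=\tfrac12\phi+\frac{\theta s}d\,\mu*\phi,\qquad k_m=\phi(\cdot-m)-\phi .$$

We claim that for large $d$ there is a signed measure $\nu$ on $I$, of total variation at most $\theta$, with

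$$\int\Big(k_{m_0}-\int k_m\,d\nu(m)\Big)^2\frac1p\le\frac{\theta^2d}{s^2}. \tag{3.6}$$

Suppose that this fails along a subsequence. Separation in the Hilbert space $L^2(1/p)$ gives a function $g$ with $\int g^2p=1$ such that $h(m)=\int gk_m$ satisfies

$$h(m_0)\ge\theta\sqrt d/s+\theta\sup_I|h|.$$

Rescale $g$ so that $h(m_0)=1$. Then

$$\sup_I|h|\le L^3,\qquad E_0g^2\le d^{-a+o(1)},\qquad \int E_mg^2\,d\mu(m)\le d^{c+o(1)}.$$

The function $h$ is entire. By the Cauchy–Schwarz inequality, for complex $w$ and real $m$,

$$|h(w)|^2\le e^{|w|^2}E_0g^2,\qquad |h(w)+E_0g|^2\le e^{|w-m|^2}E_mg^2 .$$

Every point of $I$ is within distance one of a point $m$ with $E_mg^2\le d^{c+o(1)}$.

Consider the subharmonic function $u_d(\zeta)=(2/L)\log|h(\sqrt L\zeta)|$, which vanishes at $x_0$. The bounds above show that it satisfies (2.2) on the strip $|x|\le L$, up to a uniform $o(1)$. So for suitable $e_d\to0$, the function

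$$v_d=(1-1/L)u_d-\operatorname{Re}\zeta^2/L-e_d$$

satisfies (2.2) exactly on that strip, and also $v_d\le y^2+c-x^2/L$ there.

In particular, $v_d<u_a$ near the edges of the strip. The function equal to $\max(v_d,u_a)$ inside the strip and to $u_a$ outside therefore belongs to $\mathcal U(a,c)$. Hence $U(x_0)\ge v_d(x_0)\to0$, a contradiction. This proves (3.6).

Away from zero, define

$$\pi_1=\frac{(1-\epsilon)s}d(\delta_{m_0}+\nu^-)+\frac{\theta s}d\mu,\qquad 
\pi_0=\frac{(1-\epsilon)s}d\nu^++\frac{\theta s}d\mu .$$

Put the remaining mass of each at zero. Both mixture densities are at least $p$. By (3.6), their squared Hellinger distance is at most $\theta^2/d$, which proves the total variation claim.

The parts other than $\delta_{m_0}$ contribute $O(\theta s)$ nonzero entries and $O(\theta sL^3)=o(sL)$ to $\|m\|^2$, in expectation. The number of entries drawn from $\delta_{m_0}$ is binomial with mean $(1-\epsilon)s\to\infty$. ∎

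We now apply Lemma 1. Let $X$ and $Y-\vartheta_\tau X$ be independent standard normal vectors, and let $\Gamma$ be the covariance matrix of a row of $(X,Y)$. Put $\xi=(X+Y)/\sqrt2$ and $\xi'=(X-Y)/\sqrt2$. Generate the columns of $Z$ by

$$Z_j=\frac{m_j\xi+m_j'\xi'}{\sqrt{(1+\epsilon)n}}+N_j,\qquad N_j\sim N(0,I_n)\ \text{independently}.$$

Under $\bar P_\tau$, the vectors $m$ and $m'$ are independent draws from $\pi_0^{\otimes d}$. The two priors replace $\pi_0$ by $\pi_1$ for one of these vectors.

Suppose it is replaced for $m$. With probability tending to one, $\|\xi\|^2\le(1+\epsilon)n$. On that event $Z_j$ can be generated from an observation $N(m_j,1)$ by shrinking it and adding independent noise. So the mixture is within $o(1)$ of $\bar P_\tau$ by Lemma 4. The case of $m'$ is the same.

Given $(m,m')$, a row of $Z$ equals $B(X_i,Y_i)^T+N(0,I_d)$, where $B$ has columns

$$B_1=\frac{m+m'}{\sqrt{2(1+\epsilon)n}},\qquad B_2=\frac{m-m'}{\sqrt{2(1+\epsilon)n}}.$$

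Hence $\Sigma=I+B\Gamma B^T$. Given that row, $(X_i,Y_i)$ is Gaussian with precision $\Omega=\Gamma^{-1}+B^TB$ and regression coefficients $B\Omega^{-1}$. These coefficients vanish outside the nonzero rows of $B$.

Since $\|B\|_F^2=O_P(sL/n)=o_P(\varrho_n)$, Assumptions 1 and 2 hold with prior probability tending to one. We condition the priors on this event. Moreover, $\lambda=1+o_P(1)$ and

$$\vartheta=-\frac{\Omega_{12}}{\Omega_{22}}=\frac{\vartheta_\tau-B_1^TB_2}{1+\|B_2\|^2},\qquad 
B_1^TB_2=\frac{\|m\|^2-\|m'\|^2}{2(1+\epsilon)n}.$$

For small $\epsilon$, Lemma 1 therefore applies with $b_n=(1-3\epsilon)x_0^2sL/(2n)$. Taking $\epsilon$ small and $x_0$ close to $R$ proves condition 2. ∎

### 3.5. Proof for Theorem 3: upper bound

We use two classical facts.

- **Hörmander's estimate** (Hörmander, 1990, Lemma 4.4.1). Let $\Psi\in C^2(\mathbb C)$ satisfy $\Delta\Psi\ge k>0$, and let $f_0$ be smooth with compact support. Then $\bar\partial v=f_0$ has a solution with $\int|v|^2e^{-\Psi}\le(C/k)\int|f_0|^2e^{-\Psi}$, for an absolute constant $C$.
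- **The Bargmann isometry** (Bargmann, 1961), which maps $w^k$ to the $k$th Hermite polynomial and commutes with real translations. Let $F$ be entire, with $J(m)=\pi^{-1}\int|F(w)|^2e^{-|w-m|^2}dA(w)$ finite for every real $m$. Then some function $g$ satisfies $E_mg=F(m)$ and $E_m|g|^2=J(m)$ for every real $m$.

**Lemma 5.** *Fix $\epsilon\in(0,1/2)$. There are $\rho>0$, $C<\infty$ and even real functions $g=g_d$ such that, for large $d$, the function $h(m)=E_mg$ satisfies*

$$|h(m)|\le2m^2,\qquad -CL^{3/4}\le m^2-h(m)\le(R+\epsilon)^2L+CL^{3/4}.$$

*Moreover, $\operatorname{Var}_mg\le d^{-a-\rho}$ for $|m|\le1$, and $\operatorname{Var}_mg\le d^{c-\rho}m^2$ for $|m|>1$.*

*Proof.* By (3.5) and homogeneity, there are $a'>a$ and $0<c'<c$ with $R(a',c')<R+\epsilon/2$. Let $U'$ be the envelope for $(a',c')$. Choose $\rho\in(0,1/4)$ with $(1-2\rho)a'>a+3\rho$ and $c'<c-3\rho$.

Put $u=(1-2\rho)U'+\rho y^2$. Then $\Delta u\ge2\rho$, and

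$$u\le(1-\rho)|\zeta|^2-a-3\rho,\qquad u\le y^2+c-3\rho. \tag{3.7}$$

Let $\Psi$ be $Lu$ mollified at scale $1/L$ with a radial kernel. By Lemma 3, $\Psi-Lu$ is uniformly bounded.

Take smooth even functions $\chi,\psi$ with values in $[0,1]$. Let $\chi$ vanish on $|x|\le R+\epsilon/2$ and equal one on $|x|\ge R+\epsilon$. Let $\psi$ vanish on $|x|\le3$ and equal one on $|x|\ge4$. Then $f(x)=x^2\{\chi(x)-\psi(x)\}$ has compact support. Extend it to $\mathbb C$ by

$$\tilde f(x+iy)=\{f(x)+iyf'(x)\}\{1-\psi(y)\}.$$

We have $|\bar\partial\tilde f|\le C|y|$. On the support of $\tilde f$, Lemma 3 gives $u\ge y^2/2$. Hörmander's estimate therefore gives $v$ with $\bar\partial v=\bar\partial\tilde f$ and

$$\int|v|^2e^{-\Psi}\le \frac CL\int_{\mathbb R} y^2e^{-Ly^2/2}\,dy\le CL^{-5/2}.$$

The function $F=\tilde f-v$ is entire, and $\int|F|^2e^{-\Psi}\le C$.

By Lemma 3, $\Psi$ is bounded above on every disc of radius $1/L$ with a real centre. The mean value property on these discs gives

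$$\sup_{x\in\mathbb R}|F(x)-f(x)|\le C/L+C(L^2L^{-5/2})^{1/2}\le CL^{-1/4}.$$

Apply the Bargmann isometry to $w\mapsto F(w/\sqrt L)$. Let $g_1$ be the real even part of the resulting function. For $x=m/\sqrt L$,

$$J(m)\le CL\exp\Big\{L\sup_\zeta\big(u(\zeta)-|\zeta-x|^2\big)\Big\}.$$

By (3.7), the supremum is at most $c-3\rho$, and it is also at most $x^2/\rho-a-3\rho$. Hence

$$E_mg_1^2\le CLd^{c-3\rho}\ \ \text{for all }m,\qquad E_mg_1^2\le CLd^{-a-3\rho}\ \ \text{for }|m|\le1 .$$

Also, $E_mg_1=f(m/\sqrt L)+O(L^{-1/4})$ uniformly in $m$.

Next let $g_0(t)=t^2\psi(t/\sqrt L)$. Its second derivative is uniformly bounded, so $E_mg_0=g_0(m)+O(1)$. The Gaussian Poincaré inequality gives $\operatorname{Var}_mg_0\le C(1+m^2)$. For $|m|\le1$, the normal tail gives $E_mg_0^2\le d^{-2}$.

Set $g=g_0+Lg_1-E_0(g_0+Lg_1)$. Then $h(m)=m^2\chi(m/\sqrt L)+O(L^{3/4})$ uniformly. This and the bounds above give all the claims except $|h(m)|\le2m^2$.

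For $m^2>aL$, that bound follows from the same expansion. For $m^2\le aL$, note that $g$ is even and centred, so its first two Hermite coefficients vanish. Therefore

$$h(m)^2\le(e^{m^2}-1-m^2)E_0g^2\le m^4e^{m^2}d^{-a}\le m^4 .$$ ∎

We now construct the interval. All estimates below hold along any sequence of laws in the class.

*Step 1: a pilot sample.* Set aside $n_0$ observations, and put $n_1=n-n_0$. Let $M=n/n_0\to\infty$ so slowly that $MsL/n\to0$, $M\varrho_n\to0$ and $M\le L$.

Compute $\mathcal G$ from the pilot sample, choose any $H\in\mathcal G$, and put $(\tilde\vartheta,\tilde\lambda)=(\vartheta_H,\lambda_H)$. By (3.3), $\tilde\vartheta-\vartheta=o_P(\lambda)$ and $\tilde\lambda/\lambda\to1$ in probability. Put $t_\pm=\tilde\vartheta\pm\tilde\lambda$.

Fix $t\in\{t_-,t_+\}$, and define

$$b^*=\eta+(\vartheta-t)\gamma,\qquad \sigma_t^2=\sigma^2+(\vartheta-t)^2\sigma_1^2=(2+o_P(1))\sigma^2 .$$

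Let $\tilde b$ attain the pilot value of $Q(t)$, and put $b=b^*-\tilde b$. The least squares inequality bounds the pilot norm $\|Zb\|$ by twice the norm of the noise projected onto the columns in $\operatorname{supp}\tilde b\cup S^*$. By (3.1), which holds for all $t$ at once, this gives $\|Zb\|^2=O_P(\sigma_t^2sL)$.

Since $sL=o(n_0)$, the $2s$-sparse eigenvalues of the Gaussian pilot design are of order $n_0$ with probability tending to one. Thus $\|b\|^2=O_P(\sigma_t^2MsL/n)$.

*Step 2: estimating $G(t)$.* Condition on the pilot sample and use only the other $n_1$ observations. Choose units so that $\sigma_t=1$. Then

$$\tilde Y:=Y-tX-Z\tilde b=Zb+e,\qquad \|e\|^2=G(t).$$

Put $v=1+b^T\Sigma b$. Given $\tilde Y$, the vector $T=Z^T\tilde Y/\|\tilde Y\|$ is Gaussian, with mean and covariance

$$m=\Sigma b\,\|\tilde Y\|/v,\qquad \Sigma-\Sigma bb^T\Sigma/v .$$

In particular, $\|m\|^2=O_P(MsL)$.

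Replace the diagonal of this covariance by ones, and call the result $\Sigma'$. The change is $o_P(1)$ in Frobenius norm, so it alters the law of $T$ by $o_P(1)$ in total variation. We may therefore assume that $T\sim N(m,\Sigma')$, with $\|\Sigma'\|_{\rm op}\le2$.

Hadamard powers of $\Sigma'$ also have norm at most $2$. A Hermite expansion then shows that $\operatorname{Var}\sum_jf_j(T_j)\le2\sum_j\operatorname{Var}f_j(T_j)$ for any square-integrable functions $f_j$.

With $\tilde S=\operatorname{supp}\tilde b$, define

$$\hat N=\sum_{j\in\tilde S}(T_j^2-1)+\sum_{j\notin\tilde S}g(T_j).$$

By Lemma 5, its conditional variance is at most

$$2\big\{d^{1-a-\rho}+(d^{c-\rho}+4)\|m\|^2+2s\big\}=o_P(s^2L^2).$$

Outside $\tilde S\cup S^*$ we have $b_j=0$. The corresponding $m_j^2$ sum to $O_P(\varrho_n^2MsL)=o_P(sL)$, and the bias from these coordinates is at most three times that sum. The coordinates in $\tilde S$ contribute no bias, and at most $s$ others remain. Hence

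$$-o_P(sL)\le\|m\|^2-\hat N\le(R+\epsilon)^2sL+o_P(sL).$$

Define $\hat G(t)=\|\tilde Y\|^2(1-\hat N/n_1)$. Since $\|b\|=o_P(1)$ and $\|\tilde Y\|^2=n_1v\{1+O_P(n^{-1/2})\}$,

$$\|\tilde Y\|^2=G(t)+n_1b^T\Sigma b+o_P(\sqrt n),$$

$$\|\tilde Y\|^2\|m\|^2/n_1=n_1b^T\Sigma b+O_P(\varrho_nMsL)+o_P(\sqrt n).$$

Subtracting and restoring the units gives

$$-o_P(sL+\sqrt n)\le\frac{\hat G(t)-G(t)}{2\sigma^2}\le(R+\epsilon)^2sL+o_P(sL+\sqrt n). \tag{3.8}$$

*Step 3: the vertex of the parabola.* We have the identity

$$G(t_-)-G(t_+)=4A_G\tilde\lambda(\vartheta_G-\tilde\vartheta).$$

Let $\hat A=\min_{\|b\|_0\le s}\|X-Zb\|^2$. By (3.1), $\hat A/A_G=1+O_P(sL/n)$. Define

$$\hat\vartheta=\tilde\vartheta+\frac{\hat G(t_-)-\hat G(t_+)}{4\hat A\tilde\lambda}.$$

By (3.8), the errors at $t_-$ and $t_+$ lie in the same interval. Since $A_G=n\sigma_1^2(1+o_P(1))$ and $\vartheta_G-\tilde\vartheta=o_P(\lambda)$,

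$$\frac{|\hat\vartheta-\vartheta_G|}{\lambda}\le\frac{(R+\epsilon)^2sL}{2n}+o_P\Big(\frac{sL}n+\frac1{\sqrt n}\Big).$$

Also, $\sqrt n(\vartheta_G-\vartheta)/\lambda$ converges in law to $N(0,1)$. The interval

$$\hat\vartheta\pm(1+\epsilon)\tilde\lambda\Big\{\frac z{\sqrt n}+\frac{(R+\epsilon)^2sL}{2n}\Big\}$$

is therefore honest. As $\epsilon$ is arbitrary, condition 1 follows. ∎

## 4. Discussion

Sparsity beyond the square-root barrier has a definite price, which can be added to the classical interval. Theorem 1 gives a finite-sample allowance for any controls. Reporting (2.1) for several values of $s$ shows how strongly a conclusion depends on the sparsity assumption. Theorems 2 and 3 identify the smallest possible allowance in their respective settings.

Several questions remain.

- For strongly correlated controls with $s=d^{1-\beta}$, we do not determine the exact length. For any class containing the designs of Assumption 2, our bounds place the cost per control between $\kappa(\beta)\log(d/s^2)$ and $\log(d/s)$.
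- The lower bound in Theorem 3 uses a small perturbation of $\Sigma=I$. We have not proved it when $\Sigma=I$ is known exactly.
- We have no closed form for $\kappa$ inside $(1/2,1)$.
- Our procedures use best subset regression and Gaussian homoscedastic errors. Their numerical performance, and faster substitutes, have not been studied here.
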